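\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}

\title{Worst-Case Dependencies of Order Statistics:\\ The Price of Non-Identical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be independent real random variables with arbitrary, possibly different, distributions. This paper asks how much dependence can be created by sorting them. The first part deals with groups of order statistics. The supremum of the Kullback--Leibler divergence between the joint and product distributions of the whole sorted sample is shown to exceed its continuous i.i.d.\ value by exactly $\log(n^n/n!)$. The excess is exactly $\log\binom{n}{a}$ for the mutual information between the $a$ smallest values and the rest, and exactly $\log n$ for one order statistic against the rest. Moreover, for every $n\ge a+b$, the $a$ smallest and the $b$ largest values share at most $(a+b)H_{a+b}-aH_a-bH_b$ nats, where $H_j$ is the harmonic number, and this is sharp when $n=a+b$. In particular, the minimum and maximum of two or more independent variables never share more than one nat. The second part deals with two single order statistics, the $a$-th smallest and the $b$-th largest. Their worst-case mutual information is shown to be $\frac12\log\frac{2\pi e\,ab}{a+b}+o(1)$ as $a,b\to\infty$, uniformly in $n\ge a+b$.
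\end{abstract}

\section{Introduction}
Suppose that $n\ge2$ independent observations $X_1,\dots,X_n$ are sorted into $X_{(1)}\le\dots\le X_{(n)}$. For a set of ranks $\cI$, write $X_{(\cI)}=(X_{(i)})_{i\in\cI}$. Dytso, Cardone and Rush~\cite{DCR} proved that, if the observations are identically distributed, then the mutual information between groups of order statistics is largest for an i.i.d.\ uniform sample $U_1,\dots,U_n$. For instance, $I(X_{(1)};X_{(n)})$ is then at most $(1+o(1))/(2n^2)$.

This fails once the distributions are allowed to differ. If $X_1$ is a fair sign and the other observations are zero, then the minimum and maximum share $\log 2$ nats for every $n$. We ask what takes the place of the uniform bound: \emph{how dependent can the order statistics of an independent sample be?}

The paper is organized as follows. In Section~\ref{sec:groups}, we study groups of order statistics. We find the exact worst-case Kullback--Leibler (KL) divergence for every partition of the ranks whose parts are singletons or complements of intervals (Theorem~\ref{thm:partition}). It is the uniform value plus a counting term, which appears because a value can reveal which observation produced it. We then bound the information shared by the two tails of the sample by the best constant that does not depend on $n$ (Theorem~\ref{thm:tails}). In Section~\ref{sec:pairs}, we study two single order statistics whose ranks are far from both ends of the sample. We find their worst-case mutual information up to a vanishing error (Theorem~\ref{thm:pair}). Here the worst samples are of a different kind, and the number of ranks between the two statistics plays no role.

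\smallskip\noindent
{\bf Related Work.}
For continuous i.i.d.\ samples, the mutual information between consecutive order statistics was computed in~\cite{ESZ}. The closest work to ours is~\cite{DCR}, which treats general sets of ranks and supplies the uniform values used below. Later studies of the informativeness~\cite{DCR2} and the entropic limit~\cite{CDR} of order statistics also concern i.i.d.\ samples.

For non-identical distributions, the densities of order statistics are classical~\cite{VV,DN}. Sen~\cite{Sen} compared their distribution functions with the i.i.d.\ ones by using a theorem of Hoeffding~\cite{Hoeffding}. The independence between an order statistic and the identity of the observation behind it is studied in~\cite{VA}. Under proportional hazards, heterogeneity \emph{weakens} the dependence between the extremes in the right-tail increasing order~\cite{DGK}. Our results show that, without a model, it can strengthen the dependence, and they say by how much.

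Our proofs use two older ideas. The pairwise balancing step in Appendix~\ref{app:maxent} is in the spirit of Hoeffding~\cite{Hoeffding} and of Shepp and Olkin~\cite{SO}. Replacing a threshold by the variable that exceeds it, as in~\eqref{eq:myerson}, is the exponential case of Myerson's virtual value identity~\cite{Myerson}. We also note that the race in Appendix~\ref{app:race} resembles the balloon popping game of~\cite{IKMT}.

\smallskip\noindent
{\bf Notation.}
We write $[n]=\{1,\dots,n\}$ and use natural logarithms. Differential entropy is denoted by $h$, binary entropy by $h_2$, and $\eta(t)=-t\log t$. Following~\cite{DCR}, we set
\begin{equation}
H_j=\sum_{i=1}^j\frac1i,\qquad T_j=\log(j!)-jH_j,
\end{equation}
with $H_0=T_0=0$. The cumulative distribution function of $X_k$ is $F_k$. The symbol $\sup_X$ denotes the supremum over all independent real samples of size $n$, whether continuous, discrete or mixed. The sum of the $g$ largest entries of a list is denoted by $\Sigma_g$. If $Z_1,\dots,Z_j$ are i.i.d.\ standard exponentials, then the $i$-th largest has mean $H_j-H_{i-1}$~\cite{DN}. Hence, for $g\le j$,
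\begin{equation}\label{eq:topsum}
\E\,\Sigma_g(Z_1,\dots,Z_j)=g(1+H_j-H_g).
\end{equation}

\section{The Case of Groups of Order Statistics}\label{sec:groups}
We first single out a class of samples that is large enough to approach every supremum in this paper. Cut $[0,n)$ into $nM$ intervals of length $1/M$, called \emph{tiles}. Give each tile a \emph{label} in $[n]$, using every label $M$ times. Let the $X_k$ be independent, with $X_k$ uniform on the union of the tiles labeled $k$. We call this a \emph{tiled sample} of resolution $M$. It is \emph{interleaved} if the labels read $1,2,\dots,n,1,2,\dots,n,\dots$ from left to right.

In a tiled sample, each $X_k$ has density one on its support, each value determines its label, and
\begin{equation}\label{eq:sumF}
\sum_{k=1}^nF_k(x)=x,\qquad 0\le x\le n.
\end{equation}
Let $\cI=\{i_1<\dots<i_d\}$, and put $i_0=0$, $i_{d+1}=n+1$ and $g_t=i_t-i_{t-1}-1$. The density of $X_{(\cI)}$ at $x_1<\dots<x_d$ vanishes unless these points have distinct labels. If they do, and $K$ is the set of their labels, then it equals
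\begin{equation}\label{eq:density}
p_{\cI}(x)=P\big(\#\{k\notin K:x_{t-1}<X_k<x_t\}=g_t\ \forall t\big),
\end{equation}
where $t\in[d+1]$, $x_0=0$ and $x_{d+1}=n$. In particular, $p_\cI\le1$, and all the entropies below are finite.

For a partition $\cP$ of $[n]$, define
\begin{equation}
D_{\cP}(X)=D_{\rm KL}\Big(P_{X_{([n])}}\,\Big\|\,\prod_{\cI\in\cP}P_{X_{(\cI)}}\Big).
\end{equation}
When $\cP$ has two parts, this is their mutual information.

\begin{lem}\label{lem:reduce}
The suprema of $D_\cP(X)$ and of $I(X_{(\cI_1)};X_{(\cI_2)})$ over independent samples equal their suprema over tiled samples.
\end{lem}
\begin{IEEEproof}
Given an independent sample, list the $nM$ quantiles $F_k^{-1}((j-\frac12)/M)$, $k\in[n]$, $j\in[M]$, in nondecreasing order, breaking ties arbitrarily. Give the $i$-th tile the label $k$ of the $i$-th quantile, and let $\phi_M$ equal that quantile on the tile. Call the resulting tiled sample $X^M$. Then $(\phi_M(X^M_k))_{k\in[n]}$ converges in distribution to $X$ as $M\to\infty$. Sorting is continuous, so the joint and product distributions of the order statistics converge weakly as well.

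Since $\phi_M$ is nondecreasing, it commutes with sorting. By data processing, applying it does not increase either quantity. The claim follows because the KL divergence is jointly lower semicontinuous under weak convergence~\cite{Posner}.
\end{IEEEproof}

\subsection{Exact Worst Case for the KL Divergence}
In a finely interleaved sample, the observations are almost identically distributed, yet they can still be told apart. For $\cI$ as above, let
\begin{align}
S_\cI&=h(U_{(\cI)})+\log\frac{n!}{(n-d)!}\label{eq:S}\\
&=\sum_{t=1}^{d+1}T_{g_t}+(n-d)H_n-\log\big((n-d)!\big).\label{eq:Sexplicit}
\end{align}
The second equality and the next result are proved in Appendix~\ref{app:maxent}.

\begin{prop}\label{prop:maxent}
Let $\cI\subseteq[n]$ be nonempty.
\begin{enumerate}
\item For the interleaved sample, $h(X_{(\cI)})\to S_\cI$ as $M\to\infty$.
\item If $\cI$ is a singleton, then $h(X_{(\cI)})\le S_\cI$ for every tiled sample.
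\item If $[n]\setminus\cI$ consists of $g\ge1$ consecutive ranks, then $h(X_{(\cI)})\le S_\cI=g(H_n-H_g)$ for every tiled sample.
\end{enumerate}
\end{prop}

This maximum entropy property gives our first main result.

\begin{theorem}\label{thm:partition}
Let $\cP$ be a partition of $[n]$ in which every part is a singleton or the complement of a nonempty set of consecutive ranks. Then,
\begin{equation}\label{eq:partition}
\sup_XD_\cP(X)=D_\cP(U)+\log\Bigg(\frac1{n!}\prod_{\cI\in\cP}\frac{n!}{(n-|\cI|)!}\Bigg).
\end{equation}
In particular, we have the following.

\noindent\textbf{(Whole Sequence).} If all the parts are singletons, then the supremum is
\begin{equation}
2\sum_{t=1}^{n-1}T_t-(n-1)T_n+\log\frac{n^n}{n!}.
\end{equation}
\textbf{(Lower vs.\ Upper Part).} If $\cP=\{[a],[n]\setminus[a]\}$ with $1\le a<n$, then the supremum is
\begin{equation}\label{eq:cut}
D_\cP(U)+\log\binom na=nH_n-aH_a-(n-a)H_{n-a}.
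\end{equation}
\textbf{(One vs.\ the Rest).} If $\cP=\{\{r\},[n]\setminus\{r\}\}$, then the supremum is
\begin{equation}
D_\cP(U)+\log n=T_{r-1}+T_{n-r}-T_{n-1}+H_{n-1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For a tiled sample, $p_{[n]}$ takes only the values $0$ and $1$. Thus $h(X_{([n])})=0$, and
\begin{equation}\label{eq:sumh}
D_\cP(X)=\sum_{\cI\in\cP}h(X_{(\cI)}).
\end{equation}
By Lemma~\ref{lem:reduce} and Proposition~\ref{prop:maxent}, the supremum is $\sum_{\cI\in\cP}S_\cI$. Since $h(U_{([n])})=-\log(n!)$, we have
\[
D_\cP(U)=\sum_{\cI\in\cP}h(U_{(\cI)})+\log(n!),
\]
and so~\eqref{eq:S} yields~\eqref{eq:partition}. The three explicit values follow from~\eqref{eq:Sexplicit}.
\end{IEEEproof}

\begin{remark}
Since $n^n/n!<e^n$, heterogeneity adds less than one nat per observation to the dependence of the whole sequence. Its effect on a single cut is more drastic. The two halves of an i.i.d.\ sample share at most $\frac12\log n+O(1)$ nats, whereas the value in~\eqref{eq:cut} is $n\log2+O(1)$.
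\end{remark}

\begin{remark}
The same proof shows that the right side of~\eqref{eq:partition} is a lower bound for \emph{every} partition. We have not proved the matching upper bound in general, for instance for the odd ranks against the even ones. However, $p_\cI$ is supported on a set of volume $\binom nd$, where $d=|\cI|$. Hence, by~\eqref{eq:sumh}, every two-part partition $\cP=\{\cI,[n]\setminus\cI\}$ satisfies
\[
D_\cP(U)+\log\binom nd\le\sup_XD_\cP(X)\le2\log\binom nd .
\]
\end{remark}

\subsection{A Bound for the Two Tails That Is Free of the Sample Size}
We now allow unobserved ranks between two groups. For $a,b\ge1$ and $n\ge a+b$, let
\[
I_{a,b}(X)=I\big(X_{(1)},\dots,X_{(a)};\,X_{(n+1-b)},\dots,X_{(n)}\big).
\]
Applying data processing to~\eqref{eq:cut} gives a bound on $I_{a,b}$ that diverges with $n$. The next lemma, proved in Appendix~\ref{app:race}, removes the dependence on $n$. Let $\Lambda_k=-\log(1-F_k)$ be the cumulative hazard of $X_k$.

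\begin{lem}\label{lem:race}
For every tiled sample of size $n\ge a+b$,
\begin{equation}
\E\,\Sigma_b\big(\Lambda_k(X_{(a)}):X_k>X_{(a)}\big)\le b(H_{a+b}-H_b).
\end{equation}
\end{lem}

\begin{theorem}\label{thm:tails}
Let $G_{a,b}=(a+b)H_{a+b}-aH_a-bH_b$. For every $n\ge a+b$,
\begin{equation}\label{eq:tails}
\Big(1-\frac1{\sqrt a}-\frac1{\sqrt b}\Big)G_{a,b}\le\sup_XI_{a,b}(X)\le G_{a,b},
\end{equation}
and the upper bound is an equality when $n=a+b$. Consequently, every independent sample of size $n\ge2$ satisfies
\begin{equation}\label{eq:onenat}
I(X_{(1)};X_{(n)})\le1,
\end{equation}
and the constant is the best possible for $n=2$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, we may take a tiled sample by Lemma~\ref{lem:reduce}. Put $x=X_{(a)}$ and $y=X_{(n+1-b)}$. Let $A$, $B$ and $C$ be the sets of labels of the $a$ smallest, the $b$ largest and the remaining observations. By~\eqref{eq:density}, the densities of the lower tail, the upper tail and both tails, at the observed values, are
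\[
\prod_{k\notin A}(1-F_k(x)),\quad\prod_{k\notin B}F_k(y),\quad\prod_{k\in C}(F_k(y)-F_k(x)).
\]
Since $F_k(y)-F_k(x)\le F_k(y)(1-F_k(x))$, the labels in $C$ contribute a nonpositive amount to the mutual information. Therefore,
\[
I_{a,b}(X)\le\E\sum_{k\in B}\Lambda_k(x)+\E\sum_{k\in A}\log\frac1{F_k(y)}.
\]
Lemma~\ref{lem:race} bounds the first term by $b(H_{a+b}-H_b)$. Applied to the tiled sample $(n-X_k)_{k\in[n]}$, it bounds the second by $a(H_{a+b}-H_a)$. These add up to $G_{a,b}$. Equality for $n=a+b$ is~\eqref{eq:cut}, and $G_{1,1}=1$.

For the lower bound, take i.i.d.\ signs $\varepsilon_1,\varepsilon_2,\dots$, each negative with probability $p=a/(a+b)$. Set $X_k=\varepsilon_k(a+b+1-k)$ for $k\le a+b$, and $X_k=0$ otherwise. Let $\tau_-$ be the time of the $a$-th minus sign, let $\tau_+$ be the time of the $b$-th plus sign, and let $\tau=\min(\tau_-,\tau_+)<a+b$. The lower tail determines the signs up to time $\min(\tau_-,a+b)$, and the upper tail determines them up to time $\min(\tau_+,a+b)$. Thus $I_{a,b}(X)$ is at least the entropy of $(\varepsilon_1,\dots,\varepsilon_\tau)$, which is $h_2(p)\E\tau$ by Wald's identity.

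The times $\tau_-$ and $\tau_+$ have mean $a+b$, and their variances are at most $(a+b)^2/a$ and $(a+b)^2/b$. Hence $\E\tau\ge(a+b)(1-a^{-1/2}-b^{-1/2})$. Finally,
\[
(a+b)h_2(p)=a\log\frac{a+b}a+b\log\frac{a+b}b\ge G_{a,b},
\]
because $H_j-H_i\le\log(j/i)$ for $j\ge i\ge1$.
\end{IEEEproof}

\begin{remark}\label{rem:minmax}
We do not know the exact supremum in~\eqref{eq:onenat} for a fixed $n\ge3$, but it is at least $0.855$. Let $X_1=-2$ with probability $p$ and $X_1=1$ otherwise, let $X_2$ be an independent copy of $-X_1$, and let the other observations be zero. Each extreme has entropy $(2-p)h_2(p)$, and together they determine $(X_1,X_2)$. Their mutual information is therefore $2(1-p)h_2(p)$, which exceeds $0.855$ at $p=0.3$.
\end{remark}

\section{The Case of Two Order Statistics}\label{sec:pairs}
Two single order statistics carry only two labels. By Proposition~\ref{prop:maxent}, fine interleaving raises their mutual information above the uniform value by just $\log\frac n{n-1}$. A different mechanism is much stronger. If some observations are fixed on a grid and the others fall far to its left or right, then every order statistic that lands on the grid reads off the same binomial count. The next theorem, proved in Appendix~\ref{app:pair}, shows that this is asymptotically the worst case, including the additive constant.

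\begin{theorem}\label{thm:pair}
For $1\le r<m\le n$, put $a=r$ and $b=n+1-m$. As $\min(a,b)\to\infty$,
\begin{equation}\label{eq:pair}
\sup_XI(X_{(r)};X_{(m)})=\frac12\log\frac{2\pi e\,ab}{a+b}+o(1),
\end{equation}
uniformly in $n\ge a+b$. Consequently, we have the following.
\begin{enumerate}
\item (1-Step). If $\min(r,n-r)\to\infty$, then
\begin{equation}\label{eq:step}
\sup_XI(X_{(r)};X_{(r+1)})-I(U_{(r)};U_{(r+1)})\to1.
\end{equation}
\item (Two Quantiles). If $r=\lfloor\alpha n\rfloor$ and $m=\lceil\beta n\rceil$ for fixed $0<\alpha<\beta<1$, then, as $n\to\infty$, the supremum is
\begin{equation}\label{eq:quantiles}
\frac12\log n+\frac12\log\frac{2\pi e\,\alpha(1-\beta)}{\alpha+1-\beta}+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Table~\ref{tab} compares our results with the values for continuous i.i.d.\ samples that follow from~\cite{DCR}. In an i.i.d.\ sample, inserting more ranks between two order statistics eventually decouples them. In the worst case over independent samples, \eqref{eq:pair} shows that it has asymptotically no effect.
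\end{remark}

\begin{table}[ht]
\centering
\caption{Mutual information, in nats, as $n\to\infty$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
& Continuous i.i.d. & Worst independent\\
\hline
Min vs.\ max & $\sim1/(2n^2)$ & in $[0.855,1]$\\
$Q_1$ vs.\ $Q_3$ & $\frac12\log\frac98+o(1)$ & $\frac12\log\frac{\pi en}4+o(1)$\\
Median vs.\ next & $\frac12\log\frac{\pi n}{2e}+o(1)$ & $\frac12\log\frac{\pi en}2+o(1)$\\
Lower vs.\ upper half & $\frac12\log n+O(1)$ & $n\log2+O(1)$\\
\hline
\end{tabular}
\end{table}

\appendices
\section{Proof of Proposition~\ref{prop:maxent}}\label{app:maxent}
The density of $U_{(\cI)}$ on $0=u_0<u_1<\dots<u_{d+1}=1$ is
\[
f_\cI(u)=n!\prod_{t=1}^{d+1}\frac{(u_t-u_{t-1})^{g_t}}{g_t!}.
\]
The $t$-th spacing is ${\rm Beta}(g_t+1,n-g_t)$, so its logarithm has mean $H_{g_t}-H_n$. Since $\sum_tg_t=n-d$, this gives~\eqref{eq:Sexplicit}. We now prove the three parts in turn.

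\subsection{Part 1: The Interleaved Limit}
For the interleaved sample, $|F_k(x)-x/n|\le1/M$ for all $k$ and all $x\in[0,n]$. Put $c=n!/(n-d)!$. By~\eqref{eq:density},
\[
p_\cI(x)-c^{-1}f_\cI(x/n)\to0
\]
uniformly over increasing vectors $x$ with distinct labels. The vectors with distinct labels form a set that has period $n/M$ in each coordinate and fills a fraction $c/n^d$ of each period cube. The function $\eta$ is uniformly continuous on $[0,1]$. Hence, by a Riemann sum,
\[
h(X_{(\cI)})\to c\int\eta\big(c^{-1}f_\cI(u)\big)\,{\rm d}u=h(U_{(\cI)})+\log c.
\]

\subsection{Part 2: A Single Rank}
Let $\cI=\{r\}$. By~\eqref{eq:density}, the density of $X_{(r)}$ is constant on each tile. Define the \emph{level} of a tile labeled $k$ as the value of $F_k$ at its left end.

Consider two adjacent tiles with different labels. Suppose that the left one has label $k$ and level $u$, that the right one has label $l$ and level $v$, and that $u\ge v$. We claim that swapping them does not decrease $h(X_{(r)})$. Let $N'$ count the observations other than $X_k$ and $X_l$ that lie to the left of both tiles, and put
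\[
\psi(t)=tP(N'=r-2)+(1-t)P(N'=r-1).
\]
Before the swap, the densities on the tiles labeled $k$ and $l$ are
\[
\psi(v)\quad\text{and}\quad\psi(u+1/M).
\]
After the swap, they are
\[
\psi(v+1/M)\quad\text{and}\quad\psi(u).
\]
The density on every other tile is unchanged. The two new arguments lie in $[v,u+1/M]$ and have the same sum as its endpoints. Since $\psi$ is affine, $\eta\circ\psi$ is concave, and the claim follows.

In such a swap each tile keeps its level. Now sort the tiles lexicographically by (level, label), by repeatedly swapping adjacent tiles that are out of order. Such tiles always have different labels and satisfy $u\ge v$. The process ends at the interleaved sample, which therefore maximizes $h(X_{(r)})$ at resolution $M$.

A tiled sample of resolution $M$ is also a tiled sample of resolution $jM$ for every $j\ge1$. Letting $j\to\infty$ and using Part~1 gives $h(X_{(r)})\le S_{\{r\}}$.

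\subsection{Part 3: The Complement of an Interval}
Let $[n]\setminus\cI=\{a+1,\dots,a+g\}$ with $a\ge0$. Put $x=X_{(a)}$ and $y=X_{(a+g+1)}$, where $X_{(0)}=0$ and $X_{(n+1)}=n$. Define
\[
C=\{k:x<X_k<y\},\qquad R=\{k:X_k>x\}.
\]
Then $C\subseteq R$ and $|C|=g$. The variables $V_k=F_k(X_k)$ are i.i.d.\ uniform on $(0,1)$. For $k\in R$, let $W_k=V_k-F_k(x)$.

By~\eqref{eq:density}, $p_\cI(X_{(\cI)})=\prod_{k\in C}\Delta_k$, where $\Delta_k=F_k(y)-F_k(x)$. Given $X_{(\cI)}$, the set $C$ is known, and $W_k$ is uniform on $(0,\Delta_k)$ for each $k\in C$. So $-\log W_k$ has conditional mean $1-\log\Delta_k$, and
\begin{align}
h(X_{(\cI)})+g&=\E\sum_{k\in C}(-\log W_k)\label{eq:myerson}\\
&\le\E\,\Sigma_g(-\log W_k:k\in R).\notag
\end{align}

Next, condition only on $X_{(1)},\dots,X_{(a)}$. This determines $x$ and $R$, and the $V_k$, $k\in R$, become independent and uniform on the intervals $(F_k(x),1)$. Reflecting each interval shows that $(W_k)_{k\in R}$ has the same conditional distribution as $(1-V_k)_{k\in R}$. Therefore,
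\begin{align*}
h(X_{(\cI)})+g&\le\E\,\Sigma_g(-\log(1-V_k):k\in R)\\
&\stackrel{\rm(a)}{\le}\E\,\Sigma_g(-\log(1-V_k):k\in[n])\\
&\stackrel{\rm(b)}{=}g(1+H_n-H_g),
\end{align*}
where (a) holds because enlarging a list cannot decrease $\Sigma_g$, and (b) is~\eqref{eq:topsum}. Finally, only one of the $g_t$ is nonzero, so~\eqref{eq:Sexplicit} gives $S_\cI=g(H_n-H_g)$.

\section{Proof of Lemma~\ref{lem:race}}\label{app:race}
Inspect the tiles one at a time from left to right, and stop after the tile that contains $X_{(a)}$. A label is \emph{alive} if its observation has not yet been found. Its \emph{score} $\lambda_k$ is the value of $\Lambda_k$ at the right end of the inspected region. All scores start at zero. The last inspected tile belongs to a label that is found there, so the final scores of the live labels are $\Lambda_k(X_{(a)})$.

When $s\le a$ observations have been found, there are $n-s\ge a+b-s$ live labels. Call the $a+b-s$ of them with the highest scores the \emph{leaders}, and define
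\[
\Phi=\E_Z\,\Sigma_b(\lambda_k+Z_k:k\text{ is a leader}).
\]
Here $\E_Z$ averages over auxiliary i.i.d.\ standard exponentials $Z_k$. The value of $\Phi$ does not depend on how ties are broken. Initially, $\Phi=b(1+H_{a+b}-H_b)$ by~\eqref{eq:topsum}. At the end there are exactly $b$ leaders, so
\[
\Phi=b+\Sigma_b\big(\Lambda_k(X_{(a)}):X_k>X_{(a)}\big).
\]
There are at most $nM$ steps, so it suffices to show that $\Phi$ is a supermartingale.

Suppose that $s<a$ and that the next tile has label $k$. If $k$ is not alive, then nothing changes. Otherwise, let $\delta\in(0,\infty]$ be the increment of $\Lambda_k$ across the tile. Given the past, $k$ stays alive with probability $e^{-\delta}$, and its score then becomes $\lambda_k+\delta$. No other score changes. Break ties so that $k$ is a leader whenever possible.

\emph{Case 1: $k$ is a leader.} If $k$ stays alive, then the set of leaders is unchanged. If it is found, then it is removed from that set and not replaced. Split the expectation that defines $\Phi$ according to whether $Z_k>\delta$. This event has probability $e^{-\delta}$. Given that it occurs, $\lambda_k+Z_k$ is distributed as $\lambda_k+\delta$ plus a standard exponential, so we obtain the value of $\Phi$ after $k$ survives. On the complementary event, delete the entry $k$ from the list. At least $b$ entries remain and $\Sigma_b$ cannot increase, so we obtain at least the value of $\Phi$ after $k$ is found. Thus the current value of $\Phi$ is at least the conditional mean of the next one.

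\emph{Case 2: $k$ is not a leader.} Then the current value of $F_k$ is strictly below that of every leader. These values are multiples of $1/M$, so after one more tile $k$ can at most tie with a leader. If $k$ stays alive, then $\Phi$ is unchanged. If it is found, then the lowest leader is dropped, and $\Phi$ cannot increase.

This proves the lemma.

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}
Put $\sigma^2=ab/(a+b)$, so that $\frac12\min(a,b)\le\sigma^2\le\min(a,b)$. We work along an arbitrary sequence of triples $(r,m,n)$ with $\sigma\to\infty$, which gives the claimed uniformity. The letter $c$ denotes absolute constants that may change from line to line.

\subsection{A Local Bound for Bernoulli Sums}
For $w\ge0$, define
\[
\kappa(w)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-w(1-\cos\xi)}\,{\rm d}\xi .
\]
This function is decreasing. By Laplace's method, $\kappa(w)\sim(2\pi w)^{-1/2}$ as $w\to\infty$, and so $\kappa(w)\le c(1+w)^{-1/2}$.

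Let $N$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $w$. We have
\[
|1-p+pe^{{\rm i}\xi}|^2=1-2p(1-p)(1-\cos\xi),
\]
so Fourier inversion gives $P(N=i)\le\kappa(w)$ for every integer $i$.

Tilting by $e^{\theta N}$ produces another such sum, with variance $\Psi''(\theta)$, where $\Psi(\theta)=\log\E e^{\theta N}$. Since $|\Psi'''|\le\Psi''$, this variance lies between $we^{-|\theta|}$ and $we^{|\theta|}$. We apply the Fourier bound to the tilted sum and Taylor's theorem to $\Psi$. For every real $\theta$, this yields
\begin{equation}\label{eq:local}
P(N=i)\le e^{\theta(\mu-i)+\frac12\theta^2we^{|\theta|}}\,\kappa\big(we^{-|\theta|}\big).
\end{equation}

\subsection{Proof of the Lower Bound}
Let $\ell=\lceil\sigma^{3/2}\rceil$ and $L=a+b-2\ell$. Let $L$ of the observations equal $0$ with probability $(a-\ell)/L$ and $n+1$ otherwise. Let the others be the constants $1,2,\dots,n-L$, and note that $n-L=m-r+2\ell-1$. The number $N$ of zeros is binomial, with mean $\mu=a-\ell$ and variance $w\sim\sigma^2$.

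Let $\mathcal E=\{|N-\mu|<\ell\}$. On $\mathcal E$, we have $X_{(r)}=r-N$ and $X_{(m)}=m-N$. Moreover,
\[
\mathcal E=\{0<X_{(r)}<2\ell\}=\{0<X_{(m)}-(m-r)<2\ell\}.
\]
Hence the variable that equals $N$ on $\mathcal E$ and $-1$ elsewhere is a function of each of the two order statistics. It follows that
\[
I(X_{(r)};X_{(m)})\ge\sum_{|i-\mu|<\ell}\eta\big(P(N=i)\big).
\]
By Chebyshev's inequality, $P(\mathcal E)=1-O(1/\sigma)$. Every probability in the sum is at most $\kappa(w)$. Fix $t_0>0$ and write $i=\mu+t\sigma$. Taking $\theta=t/\sigma$ in~\eqref{eq:local} improves this bound to $(1+o(1))\kappa(w)e^{-t^2/2}$, uniformly for $|t|\le t_0$. By the central limit theorem, the sum is therefore at least
\[
\frac12\log(2\pi\sigma^2)+\int_{-t_0}^{t_0}\frac{t^2}2\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,{\rm d}t-o(1).
\]
Letting $t_0\to\infty$ gives the lower bound in~\eqref{eq:pair}.

\subsection{An Envelope for the Densities}
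By Lemma~\ref{lem:reduce}, it remains to prove the upper bound along an arbitrary sequence of tiled samples. Let
\[
v(x)=\sum_{k=1}^nF_k(x)(1-F_k(x)).
\]
By~\eqref{eq:sumF}, $v$ is $1$-Lipschitz and $v(x)\le\min(x,n-x)$. Let $N^K(x)$ count the indices $k\notin K$ with $X_k\le x$. For a rank $j$, put $s_j=\sqrt{1+v(j)}$ and
\[
q_j(x)=\max_{|K|\le2}\ \max_{i\in\{j-2,j-1\}}P\big(N^K(x)=i\big)
\]
for $x\in[0,n]$, with $q_j=0$ elsewhere. We claim that
\begin{equation}\label{eq:envelope}
\int q_j\le c,\qquad\int(x-j)^2q_j(x)\,{\rm d}x\le c\,s_j^2,
\end{equation}
and that both constants can be replaced by $1+o(1)$ if $s_j\to\infty$.

To see this, write $s=s_j$ and $x=j+ts$. For all $K$ and $i$ in the maximum, the mean $\mu$ and variance $w$ of $N^K(x)$ satisfy
\[
|\mu-i-ts|\le2,\qquad|1+w-s^2|\le|t|s+\tfrac12 .
\]
First take $\theta=-{\rm sgn}(t)/(2s)$ in~\eqref{eq:local}. The exponent is then at most $1-|t|/2+(1+|t|)/4$. If $|t|\le s/4$, then $1+w\ge s^2/4$, and the factor $\kappa$ is at most $c/s$. Otherwise, this factor is at most $1\le4|t|/s$. In both cases,
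\[
s\,q_j(j+ts)\le c(1+|t|)e^{-|t|/4},
\]
which proves~\eqref{eq:envelope}. If $s\to\infty$, take instead $\theta=-t/s$ for fixed $t$. This gives
\[
\limsup\ s\,q_j(j+ts)\le e^{-t^2/2}/\sqrt{2\pi},
\]
and the reverse Fatou lemma yields the constants $1+o(1)$.

\subsection{Proof of the Upper Bound}
Write $p_r$, $p_m$ and $p_{r,m}$ for the marginal and joint densities. By~\eqref{eq:density},
\[
p_j\le q_j,\qquad p_{r,m}(x,y)\le\min\big(q_r(x),q_m(y)\big).
\]
The Gaussian maximum entropy bound and Jensen's inequality now give
\begin{align}
h(X_{(j)})&\le\frac12\log\Big(2\pi e\int(x-j)^2q_j(x)\,{\rm d}x\Big),\label{eq:gauss}\\
I(X_{(r)};X_{(m)})&\le h(X_{(m)})+\E\log\frac{q_r(X_{(r)})}{p_r(X_{(r)})}\notag\\
&\le h(X_{(m)})+\log\int q_r .\notag
\end{align}
The last bound also holds with $r$ and $m$ exchanged. Let $s_*=\min(s_r,s_m)$. After passing to a subsequence, one of the following three cases occurs.

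\emph{Case 1: $s_*$ is bounded.} Then the mutual information is bounded, by~\eqref{eq:envelope}.

\emph{Case 2: $s_*\to\infty$ and $\limsup s_*/\sigma\le1$.} Then the sharp form of~\eqref{eq:envelope} applies to both ranks, and
\[
I(X_{(r)};X_{(m)})\le\tfrac12\log(2\pi es_*^2)+o(1)\le\tfrac12\log(2\pi e\sigma^2)+o(1).
\]

\emph{Case 3: $s_*^2\ge(1+\epsilon)\sigma^2$ for a fixed $\epsilon>0$.} We show that the mutual information is again bounded. Implied constants may now depend on $\epsilon$. We have $s_r^2\le a+1$ and $s_m^2\le b$. Since
\[
\sigma^2=\frac{\min(a,b)}{1+\min(a,b)/\max(a,b)},
\]
the assumption forces $\max(a,b)=O(\sigma^2)$. Thus $s_r,s_m=O(\sigma)$, and by~\eqref{eq:envelope} and~\eqref{eq:gauss},
\begin{equation}\label{eq:marginals}
h(X_{(r)})+h(X_{(m)})\le2\log\sigma+O(1).
\end{equation}

Let $\mathcal W$ be the set of pairs $x<y$ with $|x-r|\le\sigma^{3/2}$ and $|y-m|\le\sigma^{3/2}$. By~\eqref{eq:envelope} and Chebyshev's inequality, $(X_{(r)},X_{(m)})\in\mathcal W$ with probability $1-O(1/\sigma)$. For $(x,y)\in\mathcal W$, put $\alpha_k=F_k(x)$, $\beta_k=1-F_k(y)$ and $\delta_k=1-\alpha_k-\beta_k$. The function $(\alpha,\beta)\mapsto\alpha\beta/(\alpha+\beta)$, set to zero at the origin, is concave and homogeneous of degree one. Hence, by~\eqref{eq:sumF},
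\[
\sum_k\alpha_k\beta_k\le\sum_k\frac{\alpha_k\beta_k}{\alpha_k+\beta_k}\le\frac{x(n-y)}{x+n-y}=(1+o(1))\sigma^2,
\]
uniformly on $\mathcal W$. On the other hand, $v(x)$ and $v(y)$ are at least $(1+\epsilon-o(1))\sigma^2$ on $\mathcal W$. Therefore, the two sums
\begin{align*}
\sum_k\alpha_k\delta_k&=v(x)-\sum_k\alpha_k\beta_k,\\
\sum_k\beta_k\delta_k&=v(y)-\sum_k\alpha_k\beta_k
\end{align*}
are eventually at least $\epsilon\sigma^2/2$, even after any two labels are omitted. We also have
\begin{multline*}
|\alpha_ke^{{\rm i}\xi}+\beta_ke^{{\rm i}\zeta}+\delta_k|^2\\
\le1-2\alpha_k\delta_k(1-\cos\xi)-2\beta_k\delta_k(1-\cos\zeta).
\end{multline*}
Apply two-dimensional Fourier inversion to the numbers of observations below $x$ and above $y$ in~\eqref{eq:density}. This gives
\[
p_{r,m}(x,y)\le\kappa(\epsilon\sigma^2/2)^2=O(\sigma^{-2})\quad\text{on }\mathcal W.
\]
Since $p_{r,m}\le1$ everywhere, we obtain $h(X_{(r)},X_{(m)})\ge2\log\sigma-O(1)$. Together with~\eqref{eq:marginals}, this shows that $I(X_{(r)};X_{(m)})=O(1)$.

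In all three cases, the mutual information is eventually at most $\frac12\log(2\pi e\sigma^2)+o(1)$. This proves~\eqref{eq:pair}, and~\eqref{eq:quantiles} follows by substitution.

Finally, let $m=r+1$, so that $n=a+b$. By~\cite[Thm.~2]{DCR}, $I(U_{(r)};U_{(r+1)})=T_a+T_b-T_{a+b}$. Stirling's formula and the expansion of $H_j$ give
\[
T_j=\tfrac12\log(2\pi j)-(1+\gamma)j-\tfrac12+o(1),
\]
where $\gamma$ is Euler's constant. Hence $I(U_{(r)};U_{(r+1)})=\frac12\log(2\pi e\sigma^2)-1+o(1)$, which proves~\eqref{eq:step}.

\end{document}
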